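\documentclass[a4paper,11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}

\title{\bf A Short Proof of Exact Network Synchronization with Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a network whose nodes follow the gradient flows of $C^1$ convex functions and are coupled linearly over a switching directed graph, with a dwell time and with arc weights between two positive constants. Shi, Proutiere and Johansson proved that the network synchronizes if the functions have a common minimizer and the graph is uniformly jointly strongly connected. We give a short, self-contained proof, based on one Gr\"onwall estimate at a single node and an extremal choice of limit point. It uses no consensus theorem and propagates no estimates through the graph. It also shows that all states converge to one common minimizer, without an interior point condition. A separate short argument shows that a common minimizer is necessary for synchronization when every function attains its minimum and at least one set of minimizers is bounded.
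\end{abstract}

\section{Introduction}

Synchronization of diffusively coupled systems \cite{wuchua} and consensus over switching graphs \cite{jlm,moreau} are two basic instances of global order produced by local interaction. They meet in distributed optimization, where each node descends its own convex cost while moving toward its neighbors \cite{nedic,sjh}. On undirected graphs with symmetric weights the whole network is then a gradient system, or switches among gradient systems, and convex analysis applies directly \cite{goebel,wangshi}. Unbalanced directed graphs do not have this structure.

The directed case was settled by Shi, Proutiere and Johansson \cite{spj}. Their main result is that $C^1$ convex costs with a common minimizer synchronize over a uniformly jointly strongly connected graph \cite[Theorem~4]{spj}, and that the states converge if the set of common minimizers has an interior point \cite[Theorem~3]{spj}. The proof starts from the monotonicity of the largest distance between a node and a common minimizer, and then passes through three stages. First, a chain of Gr\"onwall estimates, carried from node to node, shows that all the distances have the same limit. Second, each node is shown to approach its own set of minimizers. Third, the gradients are treated as vanishing disturbances in the robust consensus theorem of \cite{robust}. In the interior point case, a trilateration argument replaces the third stage.

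Later work organized this route more efficiently. Proskurnikov and Cao \cite[Theorem~9]{pc} obtained the first stage as a general dichotomy theorem for Laplacian differential inequalities, with no dwell time. Their application to costs that are squared distances to convex sets \cite[Theorem~16]{pc} combines that theorem with a Barbalat argument and with \cite{robust}. The discrete-time treatment of paracontractions in \cite{pcc} likewise uses an averaging inequality and robust consensus. Fullmer and Morse \cite{fm}, also in discrete time and with finitely many weights, instead use positivity of long products of stochastic matrices to show that long compositions of the updates are paracontractions.

In this paper, we prove the theorem without any of the three stages. The proof rests on one observation: at late times, a node that is almost the farthest from a common minimizer has felt almost no force during the \emph{preceding} time window. Such a node has hardly moved, and any node that exerted substantial weight on it has passed close to it. Hence a limiting cluster of farthest nodes can always be enlarged, unless it is already the whole network.

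Several ingredients have earlier sources. The monotone largest distance is taken from \cite{spj}, and a Laplacian inequality for squared distances with a nonnegative remainder is used in \cite{pc}. For consensus without self-dynamics, counting the nodes at an extreme point appears in Moreau's work \cite{moreau}, and Haskovec \cite{haskovec} argues from a maximal node to its neighbors along a recurring strongly connected graph. The final passage from a subsequence to the whole trajectory is the classical Fej\'er monotonicity argument, as in \cite[Lemma~3]{fm}. Our contribution is to combine a backward estimate of the total force on one node with a largest limiting cluster, so that agreement and optimality are obtained in the same step.

Section~2 fixes notation and Section~3 describes the model. Section~4 states and proves the results, which contain all three exact synchronization theorems of \cite{spj} (Theorems~1, 3 and~4 there). Approximate synchronization is not considered. Section~5 concludes.

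\section{Preliminaries}

\subsection{Directed Graphs}

All graphs have node set $\mathrm V=\{1,\dots,N\}$, and $(j,i)$ denotes an arc from $j$ to $i$. A digraph is \emph{strongly connected} if every node can be reached from every other along arcs. In that case every nonempty proper subset $S$ of $\mathrm V$ is entered by an arc $(j,i)$ with $j\notin S$ and $i\in S$.

A switching digraph $\mathrm G_{\sigma(t)}=(\mathrm V,\mathrm E_{\sigma(t)})$ is given by a right-continuous, piecewise constant signal $\sigma$ on $[0,\infty)$. It is \emph{uniformly jointly strongly connected} if, for some $T>0$ and every $t\ge0$, the arcs that occur during $[t,t+T)$ form a strongly connected digraph.

\subsection{Limit Points and Convex Functions}

We write $|\cdot|$ for the Euclidean norm. A \emph{limit point} of a curve $x(t)$ is the limit of a sequence $x(t_k)$ with $t_k\to\infty$.

Let $F:\R^m\to\R$ be $C^1$ and convex, and let $f=-\nabla F$. The zeros of $f$ are the minimizers of $F$. If $z$ is one of them, the tangent inequality at $u$ gives
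\begin{equation}\label{convex}
\langle z-u,f(u)\rangle\ \ge\ F(u)-F(z)\ \ge\ 0,\qquad u\in\R^m .
\end{equation}
In particular, the left side vanishes only if $u$ is a minimizer, that is, only if $f(u)=0$.

\section{Problem Definition}

The model is that of \cite{spj}. Consecutive switching times of $\sigma$ are at least $\tau_D>0$ apart. We are given a gain $K>0$ and measurable functions $a_{ij}$ with $0<a_\ast\le a_{ij}(t)\le a^\ast$. Put $w_{ij}(t)=Ka_{ij}(t)$ if $(j,i)\in\mathrm E_{\sigma(t)}$, and $w_{ij}(t)=0$ otherwise, so that
\[
\sum_j w_{ij}(t)\le c:=NKa^\ast .
\]
The states $x_i(t)\in\R^m$ obey
\begin{equation}\label{syn}
\dot x_i=f_i(x_i)+\sum_{j}w_{ij}(t)\,(x_j-x_i),\qquad i\in\mathrm V .
\end{equation}
The self-dynamics satisfy the following assumption.

\medskip
\noindent{\bf[A1]} For each $i$, $f_i=-\nabla F_i$ for a $C^1$ convex function $F_i:\R^m\to\R$ that attains its minimum.
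\medskip

We write $Z_i=\{z:f_i(z)=0\}$ and $Z=\bigcap_i Z_i$. A \emph{solution} $x=(x_1,\dots,x_N)$ is a maximal Carath\'eodory solution starting at time $0$. Thus it is locally absolutely continuous, and relations involving its derivative hold almost everywhere. Solutions exist for every initial value, and a bounded solution is defined on all of $[0,\infty)$ \cite[Section~I.5]{hale}.

\begin{definition}
System \eqref{syn} achieves global synchronization if every solution is defined on $[0,\infty)$ and satisfies $|x_i(t)-x_j(t)|\to0$ as $t\to\infty$, for all $i,j\in\mathrm V$.
\end{definition}

\begin{remark}
The model in \cite{spj} is written with $K\ge0$, but $K>0$ is implicit in its exact synchronization theorems. Indeed, if $K=0$ and all $F_i=0$, no node moves.
\end{remark}

\section{Time-varying Directed Graphs -- Global Exact Synchronization}

The main result is the following.

\begin{theorem}\label{main}
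Assume A1, let $\mathrm G_{\sigma(t)}$ be uniformly jointly strongly connected, and let $Z\neq\emptyset$. Then every solution of \eqref{syn} is defined on $[0,\infty)$, and there is $p\in Z$, depending on the solution, such that $x_i(t)\to p$ for all $i\in\mathrm V$. In particular, \eqref{syn} achieves global synchronization.
\end{theorem}

Theorem~\ref{main} contains Theorems~3 and~4 of \cite{spj}. The sets $Z_i$ may be unbounded, $Z$ may have empty interior, and the $f_i$ need not be Lipschitz. Convergence without an interior point is not stated in \cite{spj}, although it can also be deduced from the lemmas there. The converse holds under a boundedness condition.

\begin{theorem}\label{iff}
Assume A1, let $\mathrm G_{\sigma(t)}$ be uniformly jointly strongly connected, and let at least one $Z_i$ be bounded. Then \eqref{syn} achieves global synchronization if and only if $Z\neq\emptyset$.
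\end{theorem}

Theorem~\ref{iff} contains Theorem~1 of \cite{spj}, which concerns a fixed connected undirected graph and assumes, among other things, that every $Z_i$ is bounded. We prove three short lemmas and then the two theorems.

\subsection{Preliminary Lemmas}

The hypotheses of Theorem~\ref{main} are in force in this subsection. The first lemma restates connectivity in terms of the weights. Put $L=T+2\tau_D$ and $\delta=Ka_\ast\tau_D$.

\begin{lemma}\label{cut}
For every interval $J=[t,t+L]$ with $t\ge0$ and every nonempty proper subset $S$ of $\mathrm V$, there are $i\in S$ and $j\notin S$ with $\int_J w_{ij}\ge\delta$.
\end{lemma}

\noindent{\it Proof.} Some arc $(j,i)$ entering $S$ is present at a time $s\in[t+\tau_D,t+\tau_D+T)$. By the dwell time, it is present throughout an interval of length $\tau_D$ containing $s$. That interval lies in $J$. \hfill$\square$

\medskip
Fix a solution $x$ and a point $z\in Z$. Let $V_i=|x_i-z|^2$ and $M=\max_iV_i$. Define the \emph{dissipation} $q_i$ and the \emph{total force} $g_i$ at node $i$ by
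\begin{align*}
q_i&=2\langle z-x_i,f_i(x_i)\rangle+\sum_j w_{ij}|x_j-x_i|^2,\\
g_i&=|f_i(x_i)|+\sum_j w_{ij}|x_j-x_i| .
\end{align*}
By \eqref{convex}, $q_i\ge0$, and $q_i=0$ implies $g_i=0$. From the identity $2\langle x_i-z,x_j-x_i\rangle=V_j-V_i-|x_j-x_i|^2$ we get
\begin{equation}\label{basic}
\dot V_i=\sum_j w_{ij}(V_j-V_i)-q_i\ \le\ c\,(M-V_i)-q_i .
\end{equation}
The next two lemmas follow from \eqref{basic}. The first is \cite[Lemma~8]{spj}, and we include its proof.

\begin{lemma}\label{mono}
For every choice of $z\in Z$, the function $M$ is non-increasing.
\end{lemma}

\noindent{\it Proof.} The function $M$ is locally absolutely continuous. At almost every $t$, the derivatives of $M$ and of all the $V_i$ exist and \eqref{basic} holds. Choose $i$ with $V_i(t)=M(t)$. Then $M-V_i$ has a minimum at $t$, so $\dot M(t)=\dot V_i(t)\le0$. \hfill$\square$

\medskip
Hence $x$ is bounded and defined on $[0,\infty)$, and $M(t)$ tends to a limit $R\ge0$.

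\begin{lemma}\label{rest}
Let $t_k\ge L$, $t_k\to\infty$, and $J_k=[t_k-L,t_k]$. If $V_i(t_k)\to R$ for a node $i$, then $\int_{J_k}g_i\to0$.
\end{lemma}

\noindent{\it Proof.} Let $h(t)=M(t_k-L)-V_i(t)$ for $t\in J_k$. By Lemma~\ref{mono} and \eqref{basic}, $h\ge0$ and $\dot h+ch\ge q_i$. Multiplying by $e^{ct}$ and integrating over $J_k$ gives
\[
\int_{J_k}q_i\ \le\ e^{cL}h(t_k)=e^{cL}\big(M(t_k-L)-V_i(t_k)\big)\ \longrightarrow\ 0 .
\]
Now view $g_i$ and $q_i$ as continuous functions of the states and weights on the compact set where $|x_j-z|^2\le M(0)$ and $0\le w_{ij}\le c$ for all $j$. Let $\varepsilon>0$. On the compact subset where $g_i\ge\varepsilon$ we have $q_i>0$, so $g_i/q_i$ is bounded there by some $C_\varepsilon\ge0$. Thus $g_i\le\varepsilon+C_\varepsilon q_i$ at all times, and $\limsup_k\int_{J_k}g_i\le\varepsilon L$. Let $\varepsilon\to0$. \hfill$\square$

\subsection{Proofs of Statements}

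\subsubsection{Proof of Theorem \ref{main}}

The bounded curve $x$ has a limit point, and one of its $N$ components, say $p\in\R^m$, satisfies $|p-z|^2=R$. Keep $p$ fixed. Among all limit points $y=(y_1,\dots,y_N)$ of $x$, choose one for which the cluster
\[
S=\{i\in\mathrm V:\ y_i=p\}
\]
has the most elements. Then $S\ne\emptyset$. Take $t_k\ge L$ with $t_k\to\infty$ and $x(t_k)\to y$, and let $J_k=[t_k-L,t_k]$.

For each $i\in S$, Lemma~\ref{rest} gives $\int_{J_k}g_i\to0$. Since $|\dot x_i|\le g_i$, the cluster stays near $p$ during the whole window:
\begin{equation}\label{frozen}
\max_{t\in J_k}|x_i(t)-p|\ \le\ |x_i(t_k)-p|+\int_{J_k}g_i\ \longrightarrow\ 0,\qquad i\in S .
\end{equation}
Since $f_i$ is continuous and $|f_i(x_i)|\le g_i$, we also get $L|f_i(p)|=\lim_k\int_{J_k}|f_i(x_i)|=0$ for $i\in S$.

Suppose that $S\neq\mathrm V$. By Lemma~\ref{cut}, after passing to a subsequence, there are fixed nodes $i\in S$ and $j\notin S$ with $\int_{J_k}w_{ij}\ge\delta$ for all $k$. Let $s_k$ minimize $|x_j-x_i|$ over $J_k$. Then
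\[
\delta\,|x_j(s_k)-x_i(s_k)|\ \le\ \int_{J_k}w_{ij}|x_j-x_i|\ \le\ \int_{J_k}g_i\ \longrightarrow\ 0 .
\]
Together with \eqref{frozen}, this shows that $x_l(s_k)\to p$ for every $l\in S\cup\{j\}$. A convergent subsequence of $x(s_k)$ therefore yields a limit point with a larger cluster, a contradiction.

Hence $S=\mathrm V$, and so $p\in Z$. By Lemma~\ref{mono} with $p$ in place of $z$, the function $\max_i|x_i(t)-p|^2$ is non-increasing. It tends to $0$ along $t_k$, so it tends to $0$. \hfill$\square$

\begin{remark}
Of the weights, the proof uses only that they are measurable, nonnegative and bounded, and that the conclusion of Lemma~\ref{cut} holds for some $L,\delta>0$. This integral condition can therefore replace the dwell time and the lower bound $a_\ast$, as in \cite{pc}. Of the self-dynamics, it uses only continuity, $Z\ne\emptyset$, and the inequality $\langle z-u,f_i(u)\rangle>0$ for $z\in Z$ and $f_i(u)\ne0$.
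\end{remark}

\subsubsection{Proof of Theorem \ref{iff}}

Sufficiency is Theorem~\ref{main}. For necessity, let $x$ be a solution that synchronizes, and suppose that $Z_1$ is bounded. Pick $z_i\in Z_i$ and normalize $F_i(z_i)=0$, so that $F_i\ge0$. Put $r(t)=1+|x_1(t)-z_1|$. As $t\to\infty$, the coupling terms in \eqref{syn} tend to $0$ and $|x_i-z_i|=O(r)$. Hence \eqref{convex} gives
\[
\frac{d}{dt}\,\frac12\sum_i|x_i-z_i|^2\ \le\ -\sum_iF_i(x_i)+o(r).
\]
If $\sum_iF_i(x_i)\ge\eta r$ held for some $\eta>0$ and all large $t$, this derivative would eventually be at most $-\eta/2$, which is impossible for a nonnegative function. So there are $t_k\to\infty$ with
\begin{equation}\label{gap}
\frac{1}{r(t_k)}\sum_iF_i\big(x_i(t_k)\big)\ \longrightarrow\ 0 .
\end{equation}

Choose $\rho>0$ such that the sphere $|u-z_1|=\rho$ misses $Z_1$, and let $\mu>0$ be the minimum of $F_1$ on it. By convexity, $F_1(u)\ge\mu|u-z_1|/\rho$ whenever $|u-z_1|\ge\rho$. Thus \eqref{gap} forces $r(t_k)$ to be bounded. Along a subsequence, $x_1(t_k)$ converges to a point $p$, and by synchronization so does every $x_i(t_k)$. Now \eqref{gap} gives $\sum_iF_i(p)=0$, that is, $p\in Z$. \hfill$\square$

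\section{Conclusions}

For $C^1$ convex costs with a common minimizer and a uniformly jointly strongly connected graph, convergence of System~\eqref{syn} follows from the single inequality \eqref{basic}. At a farthest node, it shows that the largest distance does not increase. Integrated over the preceding window, it shows that an almost farthest node has felt almost no force, and connectivity is then needed only across one cut. The argument is qualitative and gives no rate of convergence.

\begin{thebibliography}{99}

\bibitem{wuchua} C. W. Wu and L. O. Chua, Synchronization in an array of linearly coupled dynamical systems, {\it IEEE Trans. Circuits Syst. I}, 42, 430--447, 1995.

\bibitem{jlm} A. Jadbabaie, J. Lin, and A. S. Morse, Coordination of groups of mobile autonomous agents using nearest neighbor rules, {\it IEEE Trans. Automat. Control}, 48, 988--1001, 2003.

\bibitem{moreau} L. Moreau, Stability of multiagent systems with time-dependent communication links, {\it IEEE Trans. Automat. Control}, 50, 169--182, 2005.

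\bibitem{nedic} A. Nedi\'c and A. Ozdaglar, Distributed subgradient methods for multi-agent optimization, {\it IEEE Trans. Automat. Control}, 54, 48--61, 2009.

\bibitem{sjh} G. Shi, K. H. Johansson, and Y. Hong, Reaching an optimal consensus: dynamical systems that compute intersections of convex sets, {\it IEEE Trans. Automat. Control}, 58, 610--622, 2013.

\bibitem{goebel} R. Goebel and R. Sanfelice, A unifying convex analysis and switching system approach to consensus with undirected communication graphs, arXiv:1808.00989, 2018.

\bibitem{wangshi} L. Wang and G. Shi, Distributed flow computing, arXiv:2612.34330, 2026.

\bibitem{spj} G. Shi, A. Proutiere, and K. H. Johansson, Network synchronization with convexity, {\it SIAM J. Control Optim.}, 53, 3562--3583, 2015. Statement numbers refer to arXiv:1412.7011.

\bibitem{robust} G. Shi and K. H. Johansson, Robust consensus for continuous-time multiagent dynamics, {\it SIAM J. Control Optim.}, 51, 3673--3691, 2013.

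\bibitem{pc} A. V. Proskurnikov and M. Cao, Differential inequalities in multi-agent coordination and opinion dynamics modeling, {\it Automatica}, 85, 202--210, 2017. Statement numbers refer to arXiv:1610.03373.

\bibitem{pcc} A. V. Proskurnikov, G. Calafiore, and M. Cao, Recurrent averaging inequalities in multi-agent control and social dynamics modeling, arXiv:1910.14465, 2019.

\bibitem{fm} D. Fullmer and A. S. Morse, A distributed algorithm for computing a common fixed point of a finite family of paracontractions, arXiv:1703.05233, 2017.

\bibitem{haskovec} J. Haskovec, A note on the consensus finding problem in communication networks with switching topologies, arXiv:1405.0971, 2014.

\bibitem{hale} J. K. Hale, {\it Ordinary Differential Equations}, 2nd ed., Krieger, 1980.

\end{thebibliography}

\end{document}
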